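# Wide two-layer Kronecker neural networks on the sphere: Gradient flow learns a rate-optimal activation function

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive activation functions are meant to spare the user the choice of an activation. We prove that they do so for two-layer Kronecker neural networks (KNNs) in regression on the sphere $S^d$, with $d$ fixed, Gaussian noise of variance $\sigma^2$ and a large number $m$ of samples. The width is polynomial in $m$ and the frequencies are fixed. All weights and activation amplitudes follow unregularized gradient flow from a small initialization.

Our first result is an oracle inequality for KNNs with orthogonal polynomial components, under uniform inputs and $d\ge2$. It covers every target in a Sobolev space $H^s$ with $s>d/2$. With probability close to one, the squared error is at most a constant times $\sigma^2/m$ plus the risk of the best rotation-equivariant linear estimator for that target. These competitors include kernel-regime networks of any depth, with activation and regularization tuned to the target.

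Our second result concerns sinusoidal (Rowdy) KNNs and smooth positive input densities. One such network attains the minimax rate $m^{-2s/(2s+d)}$ in probability for every $s>0$, without logarithmic factors. In both cases the training loss converges to zero and the bounds hold at the limit.

## 1. Introduction

The accuracy of a neural network depends on its activation function, and the best choice depends on the unknown target. This has led to activations with trainable parameters [2, 3, 4]. Jagtap, Shin, Kawaguchi and Karniadakis [1] collected many of them in the Kronecker neural network, whose activation is $\sum_k\alpha_k\phi_k(\omega_kz)$. They also proposed the Rowdy activation, whose added components are sinusoids. Their theory concerns the training loss, but their experiments also show smaller test errors. The question behind these models is whether training finds an activation as good as one chosen with hindsight.

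We answer it for wide two-layer KNNs with fixed frequencies, in noisy regression on a sphere of fixed dimension. Our results, all for large sample size, are the following.

- With orthogonal polynomial components, uniform inputs and $d\ge2$, gradient flow matches the best fixed activation in the kernel regime, target by target. The loss is a constant factor and a term of order $\sigma^2/m$. The target must have ideal risk slightly below $m^{-1/2}$ (Theorem 3.3).
- With Rowdy components and a smooth positive input density, one network attains the minimax rate on all Sobolev balls and at all noise levels. It needs only $O(\log m)$ harmonics (Theorem 3.5). For uniform inputs, no fixed activation in the kernel regime attains the minimax risk for two different smoothness levels (Proposition 3.4).
- Both networks reach zero training loss. They use no stopping rule, penalty or validation set, and no knowledge of the target or the noise level.

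Two lines of work are closest to ours. The first concerns interpolation in fixed dimension, where standard kernels are inconsistent [6, 7]. Haas et al. [7] repair this by adding a small high-frequency fluctuation to the activation. At infinite width they obtain the minimax rate up to $\log^2m$, on more general domains than ours, but the fluctuation must be sized according to the smoothness. We borrow their idea that high frequencies absorb the noise. Chhor, Sigalla and Tsybakov [8] construct an adaptive interpolating estimator by splitting the sample and aggregating local polynomial fits.

The second line concerns multiplicative parametrizations, which select coordinates or groups when started near zero [9, 10]. Li and Lin [11] use this to learn the eigenvalues of a kernel. They obtain near-oracle rates with early stopping, given a known and uniformly bounded eigenbasis. We use the same growth mechanism, together with the balancedness identities of [12]. Our benchmark is the ideal risk of adaptive estimation theory [13, 14].

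To our knowledge, neither the oracle inequality nor the adaptive rate was known for a network trained to interpolation. Two steps are new. We show that the high-frequency amplitudes end the useful phase of training at a time set by the unknown noise level. We also control the Rowdy network, whose components overlap in frequency and do not decouple.

Section 2 gives the setup, Section 3 the theorems, Section 4 some examples and Section 5 a summary. The proofs are in the appendices.

## 2. Mathematical Setup and Kronecker Neural Networks

Let $\mu$ be the uniform probability measure on $S^d\subset\mathbb R^{d+1}$. We observe
$$y_j=f(x_j)+\xi_j,\qquad 1\le j\le m .$$
The $x_j$ are i.i.d. with a $C^\infty$ density $p$ with respect to $\mu$, and $0<p_-\le p\le p_+$. The $\xi_j\sim N(0,\sigma^2)$ are i.i.d. and independent of the inputs, with $\sigma>0$.

Functions carry the $L^2(\mu)$ norm. On $\mathbb R^m$ we use $\langle v,v'\rangle=\frac1m\sum_jv_jv_j'$, and $vv^*$ is the operator $\langle v,\cdot\rangle v$. We write $g(X)=(g(x_j))_{j\le m}$.

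Let $\mathcal Y_\nu$ be the space of spherical harmonics of degree $\nu$, and let $n_\nu\asymp(1+\nu)^{d-1}$ be its dimension. The component of $f$ in $\mathcal Y_\nu$ is $f^{(\nu)}$. Let $\Pi_n$ be the projection onto $V_n=\bigoplus_{\nu\le n}\mathcal Y_\nu$, and put
$$f_n=\Pi_nf,\qquad \|f\|_{H^s}^2=\sum_\nu(1+\nu)^{2s}\|f^{(\nu)}\|^2 .$$
Standard facts about spherical harmonics are taken from [15].

### 2.1. Kronecker Neural Networks

For a finite set $\Omega$ of nonnegative integers, the two-layer KNN is
$$u(x)=\frac1{\sqrt N}\sum_{i=1}^Nc_i\sum_{k\in\Omega}\alpha_k\,\phi_k(w_i^Tx+b_i).$$
Its trainable parameters are $\Theta=\{c_i,w_i,b_i\}_{i\le N}\cup\{\alpha_k\}_{k\in\Omega}$. We consider two choices of components.

- **Polynomial network** ($d\ge2$). Here $\phi_k=\sqrt{n_k}\,G_k$, where $G_k$ is the Gegenbauer polynomial of degree $k$ for $S^d$ with $G_k(1)=1$. This is the polynomial activation of [3] in an orthonormal basis.
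- **Rowdy network** ($d\ge1$). Here $\phi_k(z)=\sqrt2\sin(kz)$ with $k\ge1$. This is the Rowdy activation of [1] with a sinusoidal base function and fixed frequencies.

### 2.2. Fixed activation functions

Let $p\equiv1$. An estimator is *linear* if $\hat f=\sum_jy_j\psi_j$, where the functions $\psi_j$ depend on the inputs and on independent randomness but not on the labels. It is *equivariant* if $(Ox_j,\psi_j\circ O^{-1})_j$ has the same law as $(x_j,\psi_j)_j$ for every orthogonal matrix $O$.

Infinitely wide networks in the kernel regime [5] are of this type when they have isotropic initialization and zero initial output. This holds for any fixed activation, depth, ridge penalty and stopping time, and these choices may depend on $f$, $\sigma$ and $m$. We measure such estimators by the *ideal risk*
$$\mathcal R_m(f)=\sum_{\nu\ge0}\min\Big\{\|f^{(\nu)}\|^2,\ \frac{\sigma^2n_\nu}m\Big\}.$$

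## 3. Gradient Flow Analysis of the Kronecker Networks

The parameters follow
$$\dot\Theta=-\nabla L(\Theta),\qquad L(\Theta)=\frac1{2m}\sum_j(u(x_j)-y_j)^2 .$$
The solution is global, since $|\Theta(t)-\Theta(0)|^2\le tL(0)$. We write $u_t$ for the network at time $t$.

In the assumptions, $C_0=C_0(d,p_\pm)$ is a large integer, $a\ge1$ is any constant, and $C_1=C_1(d,a)$ is large.

**Assumption 3.1.** The width satisfies $N\ge m^{C_1}$, and $c_i(0)=0$. The pairs $(w_i(0),b_i(0))$ are i.i.d. and independent of the data. For the polynomial network, $w_i$ is uniform on $S^d$ and $b_i=0$. For the Rowdy network, $w_i$ is uniform in the unit ball and $b_i$ is independent and uniform on $[0,2\pi]$.

**Assumption 3.2.** The set $\Omega$ lies in $[0,m^a]$. It contains all integers in $[0,m]$ for the polynomial network, and all powers of two in $[1,m]$ for the Rowdy network. The amplitudes $\epsilon_k=\alpha_k(0)$ lie in $[m^{-a},1]$ and satisfy
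$$\sum_{2\le k\le m^{20}}\epsilon_k^2\le m^{-C_0},\qquad m^{-2}\le\sum_{k>m^{20}}\epsilon_k^2\le m^{-1}.$$

For example, take all indices up to $K=m^{C_0+20}$, with $\epsilon_1=1$ and all other $\epsilon_k$ equal to $(mK)^{-1/2}$. This is a small perturbation of the amplitudes $(1,0,\dots,0)$ used in [1]. For the Rowdy network one may instead take the powers of two up to $m$ and the single index $m^{21}$.

Put $\tau=\sqrt m/\sigma$ and $t_0=\frac1{64}\tau\log m$. We say that the flow *interpolates* if $\Theta(t)$ converges and
$$L(t)\le\sigma^2e^{-(t-7\tau\log m)/(5\tau)}\qquad\text{for }t\ge7\tau\log m .$$

**Theorem 3.3.** *Let $d\ge2$ and $p\equiv1$, and consider the polynomial network under Assumptions 3.1 and 3.2. Let $\gamma\in(0,1)$, $B,\sigma>0$ and $m\ge m_0(d,a,\gamma,B,\sigma)$. Suppose that $\|f\|\le B$ and $\mathcal R_m(f)\le m^{-1/2}(\log m)^{-4}$. Then, with probability at least $1-\gamma$, the flow interpolates and*
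$$\sup_{t_0\le t\le\infty}\|u_t-f\|^2\le C(d,a,\gamma)\Big(\mathcal R_m(f)+\frac{\sigma^2}m\Big).$$

*Proof.* See Appendix B. ∎

On a ball of $H^s$ we have $\mathcal R_m(f)=O(m^{-2s/(2s+d)})$. So the condition on $\mathcal R_m$ holds for large $m$ whenever $s>d/2$. The next statement, a standard bias–variance argument, shows that no fixed activation does better than $\mathcal R_m$.

**Proposition 3.4.** *Let $p\equiv1$, and let $\hat f$ be linear and equivariant.*

*(a) For every $f$, $\ \mathbb E\|\hat f-f\|^2\ge\frac12\mathcal R_m(f)$.*

*(b) Let $0<s<s'$. If the risk at $f=0$ is $O(m^{-2s'/(2s'+d)})$, then the largest risk on the unit ball of $H^s$ is at least a constant times $m^{-2s/(2s'+d)}$.*

*Proof.* See Appendix D. ∎

Part (b) says that a fixed activation which is optimal for smoothness $s'$ loses a power of $m$ for smoothness $s$. The Rowdy network has no such loss.

**Theorem 3.5.** *Let $d\ge1$, and consider the Rowdy network under Assumptions 3.1 and 3.2. Let $\gamma\in(0,1)$, $s,B,\sigma>0$ and $m\ge m_0(d,p,a,\gamma,s,B,\sigma)$. Suppose that $\|f\|_{H^s}\le B$. Then, with probability at least $1-\gamma$, the flow interpolates and*
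$$\sup_{t_0\le t\le\infty}\|u_t-f\|^2\le C(d,p,a,\gamma,s)\,B^{\frac{2d}{2s+d}}\Big(\frac{\sigma^2}m\Big)^{\frac{2s}{2s+d}} .$$

*Proof.* See Appendix C. ∎

This is the minimax order [16], and the network does not depend on $s$, $B$ or $\sigma$.

Both theorems have the same mechanism. Each amplitude grows exponentially, at a rate given by the correlation of the residual with its component. Pure noise drives every amplitude at a rate of order $1/\tau$, so components with a much stronger signal grow first and fit the target. Among the rest, the very high indices start with the largest total amplitude and are the first to become large. They fit the remaining residual by spikes of negligible $L^2$ norm. Training then ends before any other component can fit noise.

## 4. Examples

### 4.1. Discontinuous function

A piecewise smooth function with jumps on the circle lies in $H^s$ for every $s<1/2$. By Theorem 3.5, the interpolating Rowdy network has squared error $O(m^{-1/2+\epsilon})$ in probability, for every $\epsilon>0$.

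### 4.2. High frequency function

Let $d\ge2$, and let $f\in\mathcal Y_\nu$ have norm one, with $n_\nu\le m^{1/2-\epsilon}$. Theorem 3.3 gives squared error $O(\sigma^2n_\nu/m)$. This is the order achieved by least squares in $\mathcal Y_\nu$, although the network is not told $\nu$.

### 4.3. Multiscale function

Let $d\ge2$, $s>(d-1)/2$ and $f=\sum_j2^{-js}Y_j$, with unit vectors $Y_j\in\mathcal Y_{2^j}$. Theorem 3.3 gives squared error $O(m^{-2s/(2s+d-1)})$. This is faster than the minimax rate of every Sobolev class that contains $f$.

## 5. Summary

In wide two-layer KNNs on the sphere, gradient flow performs the model selection that a fixed activation leaves to the user. Polynomial components give an oracle inequality, and Rowdy components give adaptive minimax rates. Both hold at zero training loss.

The results have limits. The frequencies are not trained, the hidden weights move very little, and the exponents $C_0$ and $C_1$ are large. The upper bounds hold in probability, while Proposition 3.4 concerns mean-square risk. The comparison does not cover networks that learn their hidden features. We do not know whether Theorem 3.3 holds without its condition on $\mathcal R_m$.

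## Appendix A. The stages of training

In the appendices, unmarked constants $C,c>0$ depend only on $d$ and $p_\pm$. The symbol $O(\epsilon)$ denotes a term of norm at most $C\epsilon$. The sample size is large in terms of all parameters. Put $\delta_0=m^{-2a-10}$ and $\ell=3(a+1)\log m$.

**Kernels.** Under Assumption 3.1,
$$\mathbb E\big[\phi_k(w^Tx+b)\,\phi_l(w^Tx'+b)\big]=\mathbf 1_{k=l}\,\kappa_k(x,x').$$
For the polynomial network, the addition theorem gives $\kappa_k=G_k(x^Tx')$. For the Rowdy network, averaging over $b$ gives $\kappa_k=\mathbb E\cos(kw^T(x-x'))$. In both cases $\kappa_k(x,x)=1$.

Let $\lambda_{k,\nu}$ be the eigenvalue of $\kappa_k$ on $\mathcal Y_\nu$, and put $\bar\lambda_k=\max_\nu\lambda_{k,\nu}$. In the polynomial case $\lambda_{k,\nu}=\mathbf 1_{\nu=k}/n_k$. The Rowdy case is treated in Lemma C.1. In both, $\bar\lambda_k\le C/k$ for $k\ge1$. The matrix $T_k=\frac1m[\kappa_k(x_i,x_j)]$ is positive semidefinite with trace one.

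With probability $1-O(1/m)$, we have $|x_i\pm x_j|\ge m^{-3}$ for all $i\ne j$. For $d\ge2$, $|G_k(\cos\vartheta)|\le C(k\sin\vartheta)^{-1/2}$ [17, §7.33]. In the Rowdy case, integration by parts gives $|\kappa_k(x,x')|\le C/(k|x-x'|)$. Hence
$$\|T_k-I/m\|\le Cm^{-7}\qquad\text{for }k>m^{20}.\tag{A.1}$$

**Variables.** Let $r=y-u(X)$ and $J(t)=\int_0^t\|r\|$. Define
$$\beta_k(t)=\int_0^t\alpha_kr,\qquad q_k=\|T_k^{1/2}\beta_k\|,\qquad g_k(x)=\frac1m\sum_j\kappa_k(x,x_j)\beta_{k,j}.$$
The norm of $g_k$ in the reproducing kernel space of $\kappa_k$ is $q_k$. So $\sup|g_k|\le q_k$ and $\|g_k\|\le\bar\lambda_k^{1/2}q_k$.

Each proof will choose a set $\mathcal L\subset\Omega\cap[0,m]$ containing $\Omega\cap\{0,1\}$, and a finite sum $V$ of spaces $\mathcal Y_\nu$, such that
$$\sum_{\nu:\ \mathcal Y_\nu\not\subset V}\lambda_{k,\nu}n_\nu\le\delta_0\qquad\text{for }k\in\mathcal L.\tag{A.2}$$
Put
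$$\mathcal H=\{k\in\Omega:k>m^{20}\},\qquad \mathcal M=\Omega\setminus(\mathcal L\cup\mathcal H),\qquad A=\sum_{k\in\mathcal H}\alpha_k^2 .$$
Let $E:V\to\mathbb R^m$ be evaluation at the inputs. Let $P$ be the orthogonal projection onto $EV$, and put $z=(I-P)y$. Let $\Lambda_k$ multiply $\mathcal Y_\nu\subset V$ by $\lambda_{k,\nu}$, and put $T_k^\circ=E\Lambda_kE^*\preceq T_k$. Define
$$U=\sum_{k\in\mathcal L}\alpha_k\Lambda_kE^*\beta_k,\qquad M=\sum_{k\in\mathcal L}\Big(\alpha_k^2T_k^\circ+(T_k^\circ\beta_k)(T_k^\circ\beta_k)^*\Big).$$
Then $M\succeq0$ and $M=PMP$.

Let $t_*\le\infty$ be the first time at which $J=m$ or $\sum_{\mathcal M}\alpha_k^2=m^{-5}$. Let $t_1$ be the first time at which $J=\frac1{16}\sqrt m\log m$, or $t_*$ if that is earlier.

**Lemma A.1.** *With probability $1-o(1)$, the following holds on $[0,t_*]$ whenever $\|y\|\le\log m$.*

*(a) We have $\sum_k\alpha_k^2\le m^2$, $\ \alpha_k^2\ge q_k^2+\epsilon_k^2/2$ and $|\dot\alpha_k-\langle T_k\beta_k,r\rangle|\le\delta_0\|r\|$. Consequently*
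$$|\dot\alpha_k|\le\alpha_k\big(\|T_k^{1/2}r\|+m^{-5}\|r\|\big).$$
*For $k\in\mathcal H$, also $\|\beta_k\|\le\sqrt{2m}\,\alpha_k$ and $|\dot\alpha_k|\le2\alpha_k\|r\|/\sqrt m$.*

*(b) We have $\|u-U\|\le m^{-2}$ and*
$$r=y-EU-\frac1m\sum_{k\in\mathcal H}\alpha_k\beta_k+O(m^{-2}),\tag{A.3}$$
$$\dot r=-Mr-\frac Amr-\frac1{m^2}\sum_{k\in\mathcal H}\langle\beta_k,r\rangle\beta_k+O(m^{-4}\|r\|).\tag{A.4}$$

*(c) On $[0,t_1]$, we have $A\le m^{-3/4}$ and $\|r-y+EU\|\le1/m$. Moreover $\int_0^{t_1}\|\dot r+Mr\|\le1/m$.*

*Proof.* The network is linear in $\alpha$, so $\frac d{dt}\sum\alpha_k^2=2\langle u(X),r\rangle\le2\|y\|\|r\|$. This gives $\sum\alpha_k^2\le m^2$.

Write poly for a power of $m$ whose exponent depends only on $a$ and $d$. The functions $\phi_k$ and $\phi_k'$ are bounded by poly on $\mathbb R$ in the Rowdy case. In the polynomial case the same holds on $[-1-m^{-2a},1+m^{-2a}]$, by the Chebyshev and Markov inequalities for polynomials.

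While the pre-activations are in this range, $J\le m$ gives $|c_i|\le\mathrm{poly}/\sqrt N$. The gradient of $u$ in $(w_i,b_i)$ is then at most $\mathrm{poly}/N$. So $(w_i,b_i)$ moves by at most $\mathrm{poly}/N$, and the pre-activations stay in range. The hidden weights contribute at most $\mathrm{poly}/N$ to the tangent kernel.

Let $\Phi_k(x)=N^{-1/2}(\phi_k(w_i^Tx+b_i))_i$, and let $\Phi_k^0$ be its initial value. Then $|\Phi_k-\Phi_k^0|\le\mathrm{poly}/N$. Integrating the equation for $c$ shows that $c$ is within $\mathrm{poly}/N$ of $\sum_l\frac1m\sum_j\beta_{l,j}\Phi_l^0(x_j)$.

The inner product $\Phi_k^0(x)^T\Phi_l^0(x')$ has mean $\mathbf 1_{k=l}\kappa_k(x,x')$ and variance at most $\mathrm{poly}/N$. We apply Markov's inequality and a union bound over $k,l,j$. With probability $1-o(1)$, all deviations at $x'=x_j$ are at most $\mathrm{poly}/\sqrt N$, both at the inputs $x=x_i$ and in $L^2(\mu)$. So $\partial u/\partial\alpha_k=c^T\Phi_k$ is within $\mathrm{poly}/\sqrt N$ of $g_k$ in both senses.

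For $C_1$ large, this gives the bound on $\dot\alpha_k-\langle T_k\beta_k,r\rangle$. It also gives, in both senses for the first relation,
$$u=\sum_k\alpha_kg_k+O(\delta_0),\qquad \dot r=-\sum_k\Big(\alpha_k^2T_k+(T_k\beta_k)(T_k\beta_k)^*\Big)r+O(\delta_0\|r\|).\tag{A.5}$$

Next, $\frac d{dt}(\alpha_k^2-q_k^2)=2\alpha_k(\dot\alpha_k-\langle T_k\beta_k,r\rangle)$. So $\alpha_k^2-q_k^2$ changes by at most $2m^2\delta_0\le\epsilon_k^2/2$. In particular $\alpha_k$ stays positive. The rest of (a) follows from Cauchy–Schwarz and (A.1).

To obtain (b), we simplify (A.5) on each index set.

- On $\mathcal L$, replace $\kappa_k$ by its truncation to $V$. By (A.2) and $\|\beta_k\|\le m^2$, the total error is $O(m^4\delta_0)$.
- On $\mathcal M$, the terms have total size $O(m^{-5})$.
- On $\mathcal H$, replace $T_k$ by $I/m$. This costs $O(m^{-7+1/2}A)$ in $r$ and $O(m^{-7}A\|r\|)$ in $\dot r$. In $L^2(\mu)$ we have $\sum_{\mathcal H}\alpha_k\|g_k\|\le Cm^{-10}A$.

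For (c), part (a) gives $A\le A(0)e^{4J/\sqrt m}\le m^{-3/4}$. The sum in (A.3) then contributes at most $\sqrt{2/m}\,A$. Finally, $\|\dot r+Mr\|\le(3A/m+Cm^{-4})\|r\|$. ∎

**Lemma A.2.** *Suppose $\psi\psi^*\preceq T_k$, and $\langle r,\psi\rangle\ge\rho>0$ on an interval $I\subset[0,t_*]$. Put $h=\langle\beta_k,\psi\rangle$. Then $|h|\le\alpha_k$, and on $I$*
$$\dot h\ge\rho\alpha_k,\qquad \frac d{dt}\operatorname{arsinh}\frac{\sqrt2\,h}{\epsilon_k}\ge\rho .$$
*In particular $|I|\le\ell/\rho$.*

*Proof.* We have $\dot h=\alpha_k\langle r,\psi\rangle$ and $h^2\le q_k^2\le\alpha_k^2-\epsilon_k^2/2$. This gives both inequalities. Since $|h|\le m$ and $\epsilon_k\ge m^{-a}$, the arsinh has modulus at most $\ell/2$. ∎

We use two published inequalities.

- *Matrix Bernstein* [18]. Let $X_j$ be i.i.d. positive semidefinite $D\times D$ matrices with $\|X_j\|\le L_0$ and $\|\mathbb EX_j\|\le\lambda$. With probability at least $1-2De^{-x}$,
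$$\Big\|\frac1m\sum_jX_j-\mathbb EX_1\Big\|\le\sqrt{2L_0\lambda x/m}+L_0x/m .$$
- *Laurent–Massart* [19]. For $T\succeq0$, with probability at least $1-e^{-x}$,
$$\xi^TT\xi\le\sigma^2\big(\operatorname{tr}T+2\sqrt{x\operatorname{tr}T^2}+2x\|T\|\big).$$

**Lemma A.3.** *With probability $1-o(1)$, $\|T_k\|\le C(\bar\lambda_k+\log m/m)$ for all $k\le m^{20}$. Given such inputs, $\|T_k^{1/2}\xi\|\le C\sigma/\sqrt m$ except with probability $e^{-1/\bar\lambda_k}+m^{-22}$.*

*Proof.* Truncate $\kappa_k$ at degree $\max(4k,m)$. The error is zero in the polynomial case and $O(2^{-m})$ in the Rowdy case, by Lemma C.1. The truncated matrix has the same norm as the empirical covariance of a feature vector of length at most one. The mean of this covariance has norm at most $p_+\bar\lambda_k$. Apply matrix Bernstein with $x=C\log m$. Then apply Laurent–Massart with $x=\min(1/\bar\lambda_k,22\log m)$, using $\operatorname{tr}T_k^2\le\|T_k\|$. ∎

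The next result reduces both theorems to estimates on $[0,t_1]$.

**Proposition A.4.** *Work on the event of Lemma A.1, with $\|y\|\le\log m$. Let $C_*\ge1$ and $\sigma m^{-1/2}\le\zeta_1\le\zeta_2\le\sigma/\log m$. Suppose that:*

- *(H1) $0.9\sigma\le\|z\|\le1.1\sigma$.*
- *(H2) For $k\in\mathcal M$, $\ \|T_k^{1/2}z\|+\zeta_2\|T_k^{1/2}P\|\le C_*\sigma/\sqrt m$.*
- *(H3) For $t\le t_1$, $\int_0^t\|Pr\|\le\zeta_2(t+t_0)$. For $t_0\le t\le t_1$, $\|Pr(t)\|\le\zeta_1$.*

*If $C_0\ge CC_*$, then $t_*=\infty$, the flow interpolates, and $\|EU-Py\|\le C\zeta_1$ for all $t\ge t_0$.*

*Proof.* Put $\hat z=z/\|z\|$, $\chi=\langle r,\hat z\rangle$ and $P'=I-P-\hat z\hat z^*$. All times below are at most $t_*$. A stage cut short by $t_*$ obeys the same upper bounds. Since $A\ge m^{-2}/2$, (A.4) gives
$$\frac d{dt}\|r\|\le-\frac A{2m}\|r\|.\tag{A.6}$$

For $Q\in\{P,P'\}$, define
$$X_Q=\|Qr\|,\qquad Z_Q=\frac1m\sum_{k\in\mathcal H}\alpha_k\|Q\beta_k\| .$$
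The projection $Q$ commutes with $M$. So (A.4) and Lemma A.1(a) give, almost everywhere,
$$\dot X_Q\le-\frac AmX_Q+\frac{\sqrt2\|r\|}{\sqrt m}Z_Q+Cm^{-4}\|r\|,\qquad \dot Z_Q\le\frac AmX_Q+\frac{2\|r\|}{\sqrt m}Z_Q.\tag{A.7}$$

*Stage 1: $t\le t_1$.* By Lemma A.1(c), $\|(I-P)r-z\|\le1/m$. Hence $\chi\ge0.8\sigma$, $X_{P'}\le1/m$ and $t_1\le8t_0$. If $t_1<t_*$, then
$$4\sigma t_0=J(t_1)\le1.2\sigma t_1+\zeta_2(t_1+t_0).$$
So $t_1\ge t_0$, $X_P(t_1)\le\zeta_1$ and $\|r(t_1)\|\le1.2\sigma$.

*Stage 2: from $t_1$ to the first time $t_2$ at which $\chi=\sigma/2$.* For $k\in\mathcal H$, Lemma A.2 applies on $[0,t_2]$ with $\psi=\hat z/\sqrt{2m}$ and $\rho=1/(3\tau)$. It gives
$$\int_0^t\alpha_k\le3\tau\alpha_k(t),\qquad \alpha_k(t)^2\ge\frac{\epsilon_k^2}2\cosh^2\frac t{3\tau}.\tag{A.8}$$
Since $A(0)\ge m^{-2}$ and $A\le m^2$, we get $t_2\le7\tau\log m$.

On $[t_1,t_2]$ we have $\sigma/2\le\|r\|\le1.2\sigma$. So (A.6) gives $\int_{t_1}^{t_2}A/m\le2$. Also $\dot A\le5A/\tau$, whence $A\le11m/\tau$.

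Let $\bar X(t)=\max_{[t_1,t]}X_Q$. By (A.8),
$$\|Q\beta_k(t)\|\le\sqrt{2m}\,\alpha_k(t_1)+3\tau\alpha_k(t)\bar X(t).$$
Summing, and using Cauchy–Schwarz and $A(t_1)\le m^{-3/4}$, we obtain
$$Z_Q\le C\sqrt\sigma\,m^{-5/8}+3\tau\frac Am\bar X .$$
Inserting this in (A.7) gives $\bar X(t)\le X_Q(t_1)+m^{-3/5}+6\int_{t_1}^t\frac Am\bar X$. Gronwall's inequality now yields, on $[t_1,t_2]$,
$$X_Q+Z_Q\le C\big(X_Q(t_1)+m^{-3/5}\big).\tag{A.9}$$

*Stage 3: $t\ge t_2$.* By (A.9), $\|r(t_2)\|\le0.6\sigma$. So $\chi\le0.6\sigma$ from then on. Pairing (A.3) with $\hat z$ gives
$$\sqrt{2/m}\,A\ge\|z\|-\chi-Cm^{-2},$$
and therefore $A\ge m/(5\tau)$. By (A.6),
$$\|r(t)\|\le\sigma e^{-(t-t_2)/(10\tau)}.\tag{A.10}$$
In particular $\int_{t_2}^{t_*}\|r\|\le10\sqrt m$. Adding the two inequalities in (A.7) cancels the terms $\frac AmX_Q$. Gronwall's inequality then extends (A.9) to $[t_2,t_*]$.

*Closing the argument.* The three stages give $J(t_*)\le9\sqrt m\log m<m$. Use (A.9) up to time $t_2+10\tau\log m$ and (A.10) afterwards. This gives
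$$\int_0^{t_*}X_P\le C\zeta_2\tau\log m,\qquad \int_0^{t_*}X_{P'}\le1 .$$
For $k\in\mathcal M$,
$$\|T_k^{1/2}r\|\le\|r\|\,\|T_k^{1/2}\hat z\|+\|T_k^{1/2}P\|\,X_P+X_{P'} .$$
By (H2), its integral is at most $CC_*\log m$. Lemma A.1(a) then gives $\sum_{\mathcal M}\alpha_k^2\le m^{CC_*-C_0}$, which is at most $m^{-6}$ when $C_0$ is a large multiple of $C_*$. So $t_*=\infty$.

The bound on the loss is (A.10). The parameters converge because $|\dot\Theta|\le\mathrm{poly}\cdot\|r\|$. Finally, (A.3) gives $\|EU-Py\|\le X_P+Z_P+Cm^{-2}\le C\zeta_1$ for $t\ge t_1$. For $t_0\le t\le t_1$, use (H3) and Lemma A.1(c). ∎

## Appendix B. Proof of Theorem 3.3

Choose $k_0\ge1$, depending on $d$ and $\gamma$, with $\sum_{k>k_0}e^{-n_k}\le\gamma/4$. Put
$$\mathcal L=\{k\le k_0\}\cup\{k:\|f^{(k)}\|^2\ge\sigma^2n_k/m\},\qquad V=\bigoplus_{k\in\mathcal L}\mathcal Y_k,\qquad D=\dim V .$$
Let $f=f_V+f^\perp$ be the orthogonal decomposition, and define
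$$\zeta^2=\mathcal R_m(f)+\frac{\sigma^2\dim V_{k_0}}m,\qquad \delta=\sqrt{\frac{D+1}m}\,\log m .$$
Then $\|f^\perp\|\le\zeta$ and $D\le m\zeta^2/\sigma^2$. In particular $\mathcal L\subset[0,m]$, and (A.2) is trivial. The hypothesis on $\mathcal R_m$ gives
$$\delta\sqrt D=o(1),\qquad \delta\zeta\log^2m=o(m^{-1/2}).\tag{B.1}$$

Let $E_k:\mathcal Y_k\to\mathbb R^m$ be evaluation, so that $T_k=E_kE_k^*/n_k$. With probability at least $1-\gamma$, the conclusions of Lemmas A.1 and B.1 hold together with
$$\|y\|\le\log m,\qquad \big|\|\xi\|-\sigma\big|\le0.05\sigma,\qquad \|f^\perp(X)\|^2+\|P\xi\|^2\le8\zeta^2/\gamma,$$
and with $\|T_k^{1/2}\xi\|\le C\sigma/\sqrt m$ for all $k\in\mathcal M$. Here we used Markov's inequality, the law of large numbers and Lemma A.3.

*Step 1: the residual direction.* Lemma B.1 gives $\|E^*E-I\|\le\delta\sqrt D=o(1)$. For $k\in\mathcal M$ it also gives
$$\|T_k^{1/2}P\|\le2\delta,\qquad \|T_k^{1/2}f^\perp(X)\|\le\sigma/\sqrt m+\delta\zeta .$$
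Since $z=(I-P)(f^\perp(X)+\xi)$, (H1) holds. By (B.1), also $\|T_k^{1/2}z\|\le C\sigma/\sqrt m$.

*Step 2: the first stage.* Let $t\le t_1$. Define $U^*\in V$ by $EU^*=Py$. Put $v=U^*-U$, with components $v_k\in\mathcal Y_k$, and let $\|v\|_*=\max_k\|v_k\|/\sqrt{n_k}$. Lemmas A.1(c) and B.1 give, for $k\in\mathcal L$,
$$\|E_k^*r-v_k\|\le\sqrt{n_k}\,\big(\delta\sqrt D\,\|v\|_*+C/m\big).$$
The component of $U$ in $\mathcal Y_k$ is $\alpha_kE_k^*\beta_k/n_k$. Differentiating it and using Lemma A.1(a), we find
$$\dot v_k=-\frac{\alpha_k^2}{n_k}\big(W_kE_k^*r+O(1/m)\big),\qquad W_k=I+\frac{(E_k^*\beta_k)(E_k^*\beta_k)^*}{n_k\alpha_k^2}.$$
Here $I\preceq W_k\preceq2I$.

Suppose $\|v\|_*\le\lambda$ with $\lambda\ge m^{-3/4}$, and $\|v_k\|\ge\lambda\sqrt{n_k}/2$. Then $\|E_k^*r-v_k\|=o(\|v_k\|)$. Therefore $\|v_k\|$ is strictly decreasing and
$$\|\dot v_k\|\le-6\frac d{dt}\|v_k\| .$$
It follows that the bound $\|v\|_*\le\lambda$ persists. Each $v_k$ travels a path of length at most $3\lambda\sqrt{n_k}$ before its norm falls to $\lambda\sqrt{n_k}/2$, and it never exceeds that level again.

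Cut this path into at most 24 arcs of length at most $\lambda\sqrt{n_k}/8$. On one arc, let $\varphi$ be the unit vector along the initial value of $v_k$, and put $\psi=E_k\varphi/\sqrt{n_k}$. Then $\psi\psi^*\preceq T_k$, and $\langle r,\psi\rangle\ge\lambda/4$ throughout the arc. By Lemma A.2, the arc takes time at most $4\ell/\lambda$.

So the bound $\lambda$ is halved within time $96\ell/\lambda$. Summing the geometric series gives $\|v(t)\|_*\le C\ell/t+m^{-3/4}$. Hence
$$\|Pr(t)\|\le\min\big\{\log m,\ C\sqrt D\,(\ell/t+m^{-3/4})\big\}.$$
Thus (H3) holds with $\zeta_1=C(a+1)\zeta$ and $\zeta_2=\zeta_1\log^2m$. By Step 1 and (B.1), (H2) holds with $C_*=C$.

*Step 3: conclusion.* Proposition A.4 shows that the flow interpolates. For $t\ge t_0$ it also gives
$$\|U-f_V\|\le2\big(\|EU-Py\|+\|f^\perp(X)\|+\|P\xi\|\big)\le C(d,a,\gamma)\,\zeta .$$
Since $\|u-U\|\le m^{-2}$ and $\|f^\perp\|\le\zeta$, the theorem follows. ∎

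**Lemma B.1.** *With probability $1-o(1)$, for all $k\le m^{20}$ and all $\varphi\in V+\mathbb Rf^\perp$,*
$$\|E_k^*\varphi(X)-\varphi^{(k)}\|\le\delta\sqrt{n_k}\,\|\varphi\| .$$

*Proof.* Let the vectors $Y_k(x)$ and $\Psi(x)$ list orthonormal bases of $\mathcal Y_k$ and of $V+\mathbb Rf^\perp$. Since $|Y_k(x)|^2=n_k$, the matrix $\Xi_k(x)=Y_k(x)\Psi(x)^T/\sqrt{n_k}$ has Frobenius norm $|\Psi(x)|$. Also $\mathbb E|\Psi|^2\le D+1$.

The Khintchine–Kahane inequality says that a Rademacher sum in a Hilbert space has $L^q$ norm at most $C\sqrt q$ times its $L^2$ norm. Symmetrization and this inequality with $q=\log m$ give
$$\mathbb E\max_{k\le m^{20}}\Big\|\frac1m\sum_j\Xi_k(x_j)-\mathbb E\,\Xi_k\Big\|_F\le C\sqrt{(D+1)\log m/m}=o(\delta).$$
Now apply Markov's inequality. ∎

## Appendix C. Proof of Theorem 3.5

We have $\mathbb E\sum_nn^{2s}\|(f-f_n)(X)\|^2\le C(s,p)B^2$, where $n$ runs over the powers of two. By Markov's inequality there is $B_1=C(s,p,\gamma)B$ such that, with probability at least $1-\gamma/2$,
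$$\|f(X)\|\le B_1,\qquad \|(f-f_n)(X)\|\le B_1n^{-s}\quad\text{for all such }n .$$
We also take $B_1\ge\nu_0^sB$, with $\nu_0$ from Lemma C.3.

Let $\theta=2s/(2s+d)$. Let $R$ be the least power of two above $C_\star(B\tau)^{2/(2s+d)}$, and put $\zeta=R^{d/2}/\tau$. Choose $C_\star=C_\star(d,p,a,\gamma,s)$ so large that
$$B_1R^{-s}\le\zeta,\qquad 2^sB_1^{1-\theta}(\ell/t_0)^\theta\le(1-\theta)\zeta.\tag{C.1}$$
This is possible because $\zeta\ge C_\star^{d/2}B^{1-\theta}\tau^{-\theta}$. Take $V=V_R$ and $\mathcal L=\Omega\cap[1,R/4]$. Lemma C.1(c) gives (A.2).

Let $\Sigma$ be the compression to $V$ of multiplication by $p$. With probability $1-o(1)$, matrix Bernstein and Chebyshev's inequality give
$$\|E^*E-\Sigma\|\le\delta:=C\sqrt{R^d\log m/m},\qquad \|P\xi\|\le C\zeta,\qquad \big|\|\xi\|-\sigma\big|\le0.05\sigma .$$
So the spectrum of $E^*E$ lies in $[c,C]$, and $\|y\|\le\log m$. By Lemmas A.3 and C.1(b), with probability $1-o(1)$ all $k\in\mathcal M$ satisfy
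$$\|T_k\|\le CR^{-d},\qquad \|T_k^{1/2}\xi\|\le C\sigma/\sqrt m .$$
Since $\|z-\xi\|\le C\zeta$, (H1) and (H2) hold with $\zeta_2=C\zeta$ and $C_*=C$. It remains to prove (H3). Let $t\le t_1$ and put $\hat r=E^*r$.

*Step 1: the residual turns only when it shrinks.* Let $e$ solve $\dot e=-Me$ with $e(0)=Py$. Then $\varepsilon(t)=\|e(t)\|$ is nonincreasing. Lemma A.1(c) and Duhamel's formula give $\|Pr-e\|\le1/m$.

Since $q_k\le\alpha_k$, the operator $M$ lies between $\sum_{\mathcal L}\alpha_k^2T_k^\circ$ and twice this sum. By Lemma C.1(a), replacing $\lambda_{k,\nu}$ by $\max_{\nu\le\nu'\le R}\lambda_{k,\nu'}$ changes it by a factor of at most two. After this replacement, $\Lambda_k$ is a nonnegative combination of the $\Pi_\nu$.

Let $P_\nu$ be the orthogonal projection onto $EV_\nu$. Then $cP_\nu\preceq E\Pi_\nu E^*\preceq CP_\nu$. The $P_\nu$ are nested, so they are diagonal in one orthonormal basis. Lemma C.2 therefore gives
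$$\|e(t')-e(t'')\|^2\le C\big(\varepsilon(t')^2-\varepsilon(t'')^2\big)\qquad\text{for }t'\le t''.\tag{C.2}$$

*Step 2: the high frequencies of the residual.* Fix a power of two $n\le R$, and put $\eta_n=\zeta+B_1n^{-s}$. Let $\Gamma$ be the multiplier of Lemma C.3. Then $\|\Gamma f_n\|\le\eta_n$, and $\Gamma$ is the identity on degrees above $n$.

Because $\frac d{dt}E^*\beta_k=\alpha_k\hat r$, we have
$$\int_0^t\langle\Gamma U,\Gamma\hat r\rangle=\frac12\sum_{k\in\mathcal L}\big\|\Gamma\Lambda_k^{1/2}E^*\beta_k(t)\big\|^2\ge0.\tag{C.3}$$
Put $v=f_n-U$. By Lemma A.1(c), $\hat r=\Sigma v+F$ with
$$F=E^*(y-Ef_n)+(E^*E-\Sigma)v+O(1/m).$$
We have $\|P(y-Ef_n)\|\le C\eta_n$ and $\|v\|\le C\|Ev\|\le C(\varepsilon+\eta_n)$. Hence $\|F\|\le C(\eta_n+\delta\varepsilon)$. Lemma C.3 gives
$$\langle\Gamma v,\Gamma\hat r\rangle\ge\frac{p_-}2\|\Gamma v\|^2-\|\Gamma v\|\|F\|,\qquad \|\Gamma\hat r\|\le C\|\Gamma v\|+\|F\| .$$
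So $\|\Gamma\hat r\|^2\le C\langle\Gamma v,\Gamma\hat r\rangle+C\|F\|^2$. Integrate this, use (C.3) to replace $v$ by $f_n$, and apply Young's inequality. The result is
$$\int_0^t\|(I-\Pi_n)\hat r\|^2\le C\eta_n^2t+C\delta^2\int_0^t\varepsilon^2.\tag{C.4}$$

*Step 3: decay.* Suppose $\varepsilon(t)\ge\zeta$. For a constant $\varrho>1$, put $\varepsilon_j=\varrho^j\varepsilon(t)$. Split $[0,t]$ into the intervals $I_j=\{\varepsilon_j\le\varepsilon<\varepsilon_{j+1}\}$, $j\ge0$.

There is $c_1>0$ such that $\|\hat r\|\ge2c_1\varepsilon_j$ on $I_j$. By (C.2), we can fix $\varrho$, depending only on $d$ and $p_\pm$, so that $\hat r$ varies by at most $c_1\varepsilon_j/2$ on $I_j$.

Call $I_j$ *low* if $\|\Pi_n\hat r\|\ge c_1\varepsilon_j$ at some time in it. In that case some unit vector $\varphi\in V_n$ satisfies $\langle\hat r,\varphi\rangle\ge c_1\varepsilon_j/2$ on all of $I_j$. By Lemma C.1(d), there is a power of two $k\le Cn\le m$ for which $\psi=cn^{-d/2}E\varphi$ satisfies $\psi\psi^*\preceq T_k$. Lemma A.2 gives $|I_j|\le C\ell n^{d/2}/\varepsilon_j$. Summing over the low intervals,
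$$\sum_{\rm low}|I_j|\le\frac{C\ell n^{d/2}}{\varepsilon(t)},\qquad \sum_{\rm low}|I_j|\varepsilon_j^2\le C\ell n^{d/2}\varepsilon(0).$$

On the other intervals, $\|(I-\Pi_n)\hat r\|\ge c_1\varepsilon_j$. Apply (C.4), split $\int\varepsilon^2$ between the two kinds of interval, and absorb a term using $\delta=o(1)$. This gives
$$\sum_{\rm other}|I_j|\varepsilon_j^2\le C\eta_n^2t+C\delta^2\ell n^{d/2}\varepsilon(0).$$
For large $m$, $\delta^2\varepsilon(0)\le\zeta\le\varepsilon(t)$. Adding up the lengths of all intervals, we get
$$t\le\frac{C\ell n^{d/2}}{\varepsilon(t)}+\frac{C\eta_n^2\,t}{\varepsilon(t)^2}.$$
Hence, whether or not $\varepsilon(t)\ge\zeta$,
$$\varepsilon(t)\le C\big(\zeta+B_1n^{-s}+\ell n^{d/2}/t\big).$$

*Step 4: conclusion.* Let $n(t)=(B_1t/\ell)^{2/(2s+d)}$. If $n(t)\ge1$, take for $n$ the largest power of two not exceeding $\min(n(t),R)$. If $n(t)<1$, use $\varepsilon(t)\le\|Py\|\le B_1+C\zeta$. In both cases (C.1) yields
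$$\|Pr(t)\|\le C\zeta\big(1+(1-\theta)(t_0/t)^\theta\big).$$
This proves (H3) with $\zeta_1=\zeta_2=C\zeta$.

By Proposition A.4, the flow interpolates, and for $t\ge t_0$
$$\|U-f_R\|\le C\big(\|EU-Py\|+\|P(y-Ef_R)\|\big)\le C\zeta .$$
So $\|u_t-f\|\le C\zeta$. The bound $\zeta^2\le(2C_\star)^dB^{2(1-\theta)}\tau^{-2\theta}$ finishes the proof. ∎

**Lemma C.1.** *The Rowdy eigenvalues satisfy:*

*(a) $\lambda_{k,\nu'}\le2\lambda_{k,\nu}$ for $\nu'\ge\nu$;*

*(b) $\lambda_{k,\nu}\le Ck^{-d}$;*

*(c) $\sum_{\nu>n}\lambda_{k,\nu}n_\nu\le C2^{-n}$ for $n\ge4k$;*

*(d) $\lambda_{k,\nu}\ge ck^{-d}$ whenever $\nu\le n$, $n\ge1$ and $k\ge Cn$.*

*Proof.* The expansion of a plane wave in spherical harmonics gives
$$\lambda_{k,\nu}=c_dk^{-d-1}I_\eta,\qquad I_\eta=\int_0^k\rho J_\eta(\rho)^2\,d\rho,\qquad \eta=\nu+\frac{d-1}2,$$
where $J_\eta$ is the Bessel function. Lommel's formula [20, §5.11] reads $I_\eta=\frac{k^2}2(J_\eta^2-J_{\eta-1}J_{\eta+1})$, with all functions evaluated at $k$. Together with $J_{\eta-1}+J_{\eta+1}=\frac{2\eta}kJ_\eta$, it gives
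$$I_\eta=\frac{k^2}2(J_\eta^2+J_{\eta+1}^2)-\eta kJ_\eta J_{\eta+1},\qquad I_\eta-I_{\eta+1}=kJ_\eta J_{\eta+1},\qquad I_\eta-I_{\eta+2}=2(\eta+1)J_{\eta+1}^2 .$$
So $I_{\eta+2}\le I_\eta$. If $J_\eta J_{\eta+1}\ge0$, then $I_{\eta+1}\le I_\eta$. Otherwise $I_\eta\ge k^2|J_\eta J_{\eta+1}|$, and so $I_{\eta+1}\le(1+1/k)I_\eta$. This proves (a).

Part (b) follows from (a) and the boundedness of $\rho J_{(d-1)/2}(\rho)^2$. For $\nu\ge4k$ and $\rho\le k$, we have $|J_\eta(\rho)|\le(e\rho/2\eta)^\eta\le2^{-\nu}$. This gives (c).

For (d), recall that $\sum_\nu\lambda_{k,\nu}n_\nu=1$. If $k\ge Cn$, then by (b) and (c) the ranges $\nu<n$ and $\nu>4k$ each contribute at most $1/4$. So some $\nu\in[n,4k]$ has $\lambda_{k,\nu}\ge ck^{-d}$. Now use (a). ∎

**Lemma C.2.** *Let $\dot e=-M(t)e$ with $M$ symmetric and continuous. Suppose $\Delta(t)\preceq M(t)\preceq C_2\Delta(t)$, where $C_2\ge1$ and $\Delta(t)\succeq0$ is continuous and diagonal in a fixed orthonormal basis. Then, for $t'\le t''$,*
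$$\|e(t')-e(t'')\|^2\le7C_2\big(\|e(t')\|^2-\|e(t'')\|^2\big).$$

*Proof.* All integrals are over $[t',t'']$. Put $\mathcal D=\int\langle e,Me\rangle=\frac12(\|e(t')\|^2-\|e(t'')\|^2)$. Call coordinate $i$ *slow* if $\int\Delta_{ii}\le1$, and *fast* otherwise.

For a unit vector $\psi$ supported on the slow coordinates, Cauchy–Schwarz gives
$$|\langle e(t'')-e(t'),\psi\rangle|^2\le\mathcal D\int\langle\psi,M\psi\rangle\le C_2\mathcal D .$$

For the fast coordinates, $\sum_{\rm fast}\min_te_i^2\le\int\langle e,\Delta e\rangle\le\mathcal D$. At each time, $\sum_i|\frac d{dt}e_i^2|=2\langle\tilde e,Me\rangle$, where $\tilde e$ is $e$ with some signs changed. Moreover
$$\langle\tilde e,M\tilde e\rangle\le C_2\langle e,\Delta e\rangle\le C_2\langle e,Me\rangle .$$
So $\sum_i|\frac d{dt}e_i^2|\le2\sqrt{C_2}\,\langle e,Me\rangle$, and hence $\sum_{\rm fast}\max_te_i^2\le3C_2\mathcal D$. Altogether $\|e(t')-e(t'')\|^2\le13C_2\mathcal D$. ∎

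**Lemma C.3.** *There is $\nu_0=\nu_0(s,p)\ge1$ with the following property for all $n,R\ge1$. If $\Gamma$ multiplies $\mathcal Y_\nu\subset V_R$ by $\min\{1,(\nu+\nu_0)/n\}^s$, then $\|\Gamma\Sigma\Gamma^{-1}-\Sigma\|\le p_-/2$.*

*Proof.* Let $\pi_j$ be the uniform distance from $p$ to the polynomials of degree less than $j$. Since $p$ is smooth, $\pi_j$ decays faster than any power of $j$.

Multiplication by such a polynomial has no block between $\mathcal Y_\nu$ and $\mathcal Y_{\nu\pm j}$. So these blocks of $\Sigma$ have norm at most $\pi_j$. Conjugation by $\Gamma$ multiplies them by factors within $(1+j/\nu_0)^s-1$ of one. Summing over the block diagonals gives
$$\|\Gamma\Sigma\Gamma^{-1}-\Sigma\|\le2\sum_{j\ge1}\pi_j\big((1+j/\nu_0)^s-1\big).$$
By dominated convergence, the right side tends to zero as $\nu_0\to\infty$. ∎

## Appendix D. Proof of Proposition 3.4

The risk equals
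$$\mathbb E\Big\|\sum_jf(x_j)\psi_j-f\Big\|^2+\sigma^2\,\mathbb E\sum_j\|\psi_j\|^2 ,$$
and we may assume that it is finite. The operator $g\mapsto\mathbb E\sum_jg(x_j)\psi_j$ is then bounded and commutes with the orthogonal group. By Schur's lemma, it acts on each $\mathcal Y_\nu$ as a scalar $\eta_\nu$.

Taking the trace on $\mathcal Y_\nu$ and using the addition theorem gives
$$n_\nu|\eta_\nu|\le\sqrt{mn_\nu}\,\Big(\mathbb E\sum_j\|\psi_j^{(\nu)}\|^2\Big)^{1/2}.$$
With Jensen's inequality, we obtain
$$\mathbb E\|\hat f-f\|^2\ge\sum_\nu\Big((1-\eta_\nu)^2\|f^{(\nu)}\|^2+\eta_\nu^2\,\frac{\sigma^2n_\nu}m\Big).$$
Minimizing each term over $\eta_\nu$ proves (a).

In (b), the bound at $f=0$ forces $\eta_\nu\le1/2$ for some $\nu=O(m^{1/(2s'+d)})$. Take $f\in\mathcal Y_\nu$ of norm $(1+\nu)^{-s}$. ∎

## References

1. A. D. Jagtap, Y. Shin, K. Kawaguchi, G. E. Karniadakis, Deep Kronecker neural networks: A general framework for neural networks with adaptive activation functions, arXiv:2105.09513.
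2. A. D. Jagtap, K. Kawaguchi, G. E. Karniadakis, Adaptive activation functions accelerate convergence in deep and physics-informed neural networks, J. Comput. Phys. 404 (2020).
3. M. Goyal, R. Goyal, B. Lall, Learning activation functions: A new paradigm for understanding neural networks, arXiv:1906.09529.
4. T. Shor, O. Litany, A. Bronstein, Learnable spectral activations, arXiv:2610.07419.
5. A. Jacot, F. Gabriel, C. Hongler, Neural tangent kernel: Convergence and generalization in neural networks, NeurIPS 2018.
6. A. Rakhlin, X. Zhai, Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon, COLT 2019.
7. M. Haas, D. Holzmüller, U. von Luxburg, I. Steinwart, Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension, NeurIPS 2023.
8. J. Chhor, S. Sigalla, A. B. Tsybakov, Benign overfitting and adaptive nonparametric regression, arXiv:2206.13347.
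9. T. Vaškevičius, V. Kanade, P. Rebeschini, Implicit regularization for optimal sparse recovery, NeurIPS 2019.
10. J. Li, T. V. Nguyen, C. Hegde, R. K. W. Wong, Implicit regularization for group sparsity, ICLR 2023.
11. Y. Li, Q. Lin, Diagonal over-parameterization in reproducing kernel Hilbert spaces as an adaptive feature model: Generalization and adaptivity, arXiv:2501.08679.
12. S. S. Du, W. Hu, J. D. Lee, Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced, NeurIPS 2018.
13. D. L. Donoho, I. M. Johnstone, Ideal spatial adaptation by wavelet shrinkage, Biometrika 81 (1994).
14. T. T. Cai, Adaptive wavelet estimation: A block thresholding and oracle inequality approach, Ann. Statist. 27 (1999).
15. F. Dai, Y. Xu, Approximation Theory and Harmonic Analysis on Spheres and Balls, Springer, 2013.
16. C. J. Stone, Optimal global rates of convergence for nonparametric regression, Ann. Statist. 10 (1982).
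17. G. Szegő, Orthogonal Polynomials, 4th ed., AMS, 1975.
18. J. A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012).
19. B. Laurent, P. Massart, Adaptive estimation of a quadratic functional by model selection, Ann. Statist. 28 (2000).
20. G. N. Watson, A Treatise on the Theory of Bessel Functions, 2nd ed., Cambridge University Press, 1944.
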